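# Optimal Reward-Free Reinforcement Learning in Linear MDPs via Surprise Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

In reward-free reinforcement learning (RL), an agent explores without rewards and must afterwards return a near-optimal policy for any reward it is given. In linear MDPs, this is known to be no harder than learning one reward as far as the dimension $d$ is concerned. However, the best upper and lower bounds differ by a factor of the horizon $H$. We show that neither bound is tight. When the total reward of an episode is at most one, the minimax number of episodes is $\widetilde\Theta(d^2H^{3/2}/\varepsilon^2)$ for $d\gtrsim H^4$ and small $\varepsilon$, against $\widetilde\Theta(d^2H/\varepsilon^2)$ for a known reward. When the reward of each step is at most one, we narrow the horizon dependence from between $H^3$ and $H^4$ to between $H^{13/4}$ and $H^{7/2}$. Reward-free RL in linear MDPs is therefore polynomially harder than reward-aware RL under both normalizations. Our algorithm rescales each batch of data so that it satisfies a surprise bound, and then runs a regression whose weights depend on the next state.

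## 1 Introduction

Rewards in RL are often designed or revised after the data have been collected. Reward-free RL (Jin et al., 2020a) models this by asking for one dataset that supports planning for every reward. The basic question is how much more data this takes than learning a single reward.

For linear MDPs, Wagenmaker et al. (2022) showed that both problems need order $d^2/\varepsilon^2$ episodes, up to powers of $H$. The power of $H$ was then determined for a known reward (He et al., 2023; Agarwal et al., 2023). For reward-free RL with per-step rewards in $[0,1]$, Hu et al. (2023) proved an upper bound of $\widetilde O(d^2H^4/\varepsilon^2)$ and a lower bound of $\Omega(d^2H^3/\varepsilon^2)$, which is the known-reward rate. To our knowledge this gap has remained open. The obstacle is that horizon-optimal algorithms weight each sample by the inverse variance of the optimal value function. During reward-free exploration that function is unknown, and samples that are informative for one reward can be noisy for another.

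Zhu et al. (2023) faced a related obstacle when subsampling a replay buffer. They used the *surprise bound*, which says that no function in the class is much larger at one point than in mean square. It controls the variance of a sum over the buffer for all functions at once, so that uniform sampling can replace sensitivity sampling. We apply this idea to the unknown value function. For linear classes the surprise bound need not be assumed, because it can be enforced by rescaling the samples.

Our contributions are as follows.

- For rewards with total at most one, we give an algorithm that uses $\widetilde O(d^2H^{3/2}/\varepsilon^2)$ episodes, plus a polynomial term independent of $\varepsilon$. It needs no reachability assumption.
- We prove a matching lower bound for $d\gtrsim H^4$. Not knowing the reward therefore costs a factor of $\sqrt H$, up to logarithms.
- For per-step rewards in $[0,1]$, we improve both bounds of Hu et al. (2023). The known-reward rate is unattainable even when there are at most $\sqrt H$ candidate rewards.

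The table gives the factor multiplying $d^2/\varepsilon^2$, for small $\varepsilon$ and large $d$, without logarithms.

| Normalization | Known reward | Reward-free, previous work | Reward-free, this paper |
|---|---|---|---|
| total reward $\le1$ | $H$ | between $H$ and $H^2$ | $H^{3/2}$ |
| per-step reward $\le1$ | $H^3$ | between $H^3$ and $H^4$ | between $H^{13/4}$ and $H^{7/2}$ |

The results are statistical: our algorithm is not computationally efficient. We also do not determine the exact exponent in the second row.

### 1.1 Related work

**Tabular reward-free RL.** Jin et al. (2020a) introduced the problem, and Ménard et al. (2021) obtained $\widetilde O(S^2AH^3/\varepsilon^2)$ episodes. Not knowing the reward costs a factor of $S$ there, but the power of $H$ is the same as for a known reward.

**Reward-free RL with function approximation.** For linear MDPs with per-step rewards, the upper bound went from $d^3H^6/\varepsilon^2$ (Wang et al., 2020) to $d^2H^5/\varepsilon^2$ (Wagenmaker et al., 2022) and then to $d^2H^4/\varepsilon^2$ (Hu et al., 2023). Zhang et al. (2024) treat general function classes with total reward at most one. For linear classes their bound is $\widetilde O(d^2H^2/\varepsilon^2)$.

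**Techniques.** The surprise bound originates in contextual bandits (Foster et al., 2018). We enforce it with the weights of Lewis (1978). These resemble the uncertainty weights of He et al. (2023), which do not depend on the next state. We correct a crude value estimate by its estimated Bellman residuals, as in doubly robust evaluation (Jiang and Li, 2016). Our lower bounds decode the transitions from the planner's answers, following Jin et al. (2020a). They also use the unique-path graphs of Hesse (2003) and the hypercube actions of Zhou et al. (2021).

## 2 Preliminaries

An episodic MDP has a measurable state space $\mathcal S$, a finite action set $\mathcal A$, a horizon $H$, transition kernels $P_1,\dots,P_H$ and a fixed initial state $s_1$. We write $z=(s,a)$, $z_h=(s_h,a_h)$ and $P_hV(z)=\int V(x)P_h(dx\mid z)$. Policies may be randomized and history dependent. For a reward $r=(r_h)_{h\le H}$, let
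$$J(\pi,r)=\mathbb E_\pi\sum_{h=1}^Hr_h(z_h).$$
The value functions $V_h^\pi$, $V_h^*$ and $Q_h^*$ are defined as usual.

An algorithm is **$(\varepsilon,\delta)$-reward-free** for a class $\mathcal R$ if it explores without observing rewards and then outputs a map $r\mapsto\hat\pi_r$ such that, with probability at least $1-\delta$,
$$J(\hat\pi_r,r)\ge\max_\pi J(\pi,r)-\varepsilon\qquad\text{for all }r\in\mathcal R.$$

**Additional notation.** Let $[N]=\{1,\dots,N\}$. We write $\mathrm{clip}_I$ for projection onto an interval $I$ and $\Lambda^\dagger$ for the pseudoinverse. The symbol $\mathrm{poly}(\cdot)$ denotes a universal polynomial, and $\widetilde O,\widetilde\Theta$ hide logarithmic factors.

## 3 Algorithm

### 3.1 Assumptions

**Assumption 1 (Linear MDP; Jin et al., 2020b).** There are a known map $\phi:\mathcal S\times\mathcal A\to\mathbb R^d$ with $\|\phi\|_2\le1$ and unknown vectors of signed measures $\mu_h$ with $\||\mu_h|(\mathcal S)\|_2\le\sqrt d$, such that $P_h(\cdot\mid z)=\langle\phi(z),\mu_h(\cdot)\rangle$.

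**Assumption 2 (Linear rewards).** Rewards have the form $r_h=\langle\phi,\eta_h\rangle\in[0,1]$ with $\|\eta_h\|_2\le\sqrt d$.

Let $\mathcal R_{\rm step}$ be the class of all such rewards. Let $\mathcal R_{\rm tot}$ be the subclass for which the total reward is at most one almost surely, under every policy and from every state and step.

**Surprise bound.** A linear space of functions has surprise bound $L_1$ under a distribution $\rho$ if $\sup_z f(z)^2\le L_1\mathbb E_\rho f^2$ for all its members $f$. On a finite sample, this can always be arranged with $L_1=d$.

**Proposition 3.1 (Lewis, 1978; see Cohen and Peng, 2015).** For nonzero $\phi_0,\dots,\phi_B\in\mathbb R^d$, there are unique positive numbers $u_0,\dots,u_B$ such that
$$\phi_i^\top\Lambda^\dagger\phi_i=u_i^2\quad\text{for all }i,\qquad\text{where }\Lambda=\sum_j\phi_j\phi_j^\top/u_j.\tag{1}$$
They satisfy $u_i\le1$ and $\sum_iu_i\le d$.

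By Cauchy–Schwarz, every linear $f$ satisfies $(f(\phi_i)/u_i)^2\le\sum_ju_j(f(\phi_j)/u_j)^2$. The rescaled functions therefore have surprise bound $d$ under the distribution proportional to $u$. Features in a linear MDP are nonzero, since $P_h(\cdot\mid z)$ has mass one.

### 3.2 Algorithm

The algorithm has a budget parameter $n$. Its components are defined in the rest of this section.

> **Algorithm 1: Reward-free exploration with next-state weights**
>
> 1. Compute crude estimates $c_{h,V}$ by Proposition 3.2(a), and form the task set $\mathcal T$.
> 2. For $t=1,\dots,T$:
>    - Set $\xi_t(\tau)\propto\exp\big(F_{\max}^{-2}\sum_{t'<t}\hat F_{t'}(\tau)\big)$ for $\tau\in\mathcal T$.
>    - Collect a batch from $\xi_t$, and let $F_t$ be its cost function.
>    - By Proposition 3.2(b), compute $\hat F_t(\tau)\in[0,F_{\max}]$ within $1$ of $F_t(\tau)$ for every $\tau$.
> 3. Collect $M$ independent batches, each from $\xi_t$ for a fresh uniform $t\in[T]$. Pool them into residual estimates $\hat e_{h,V}$.
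> 4. By Proposition 3.2(b), compute $\hat E(\tau)$ within $1/\sqrt n$ of $\mathbb E_\pi\sum_h\hat e_{h,V_{h+1}}(z_h)$ for every task $\tau=(\pi,V)$.
> 5. Given $r$, let $\tau=(\pi,V)$ be the task attached to $(\pi,r/2)$, for each $\pi\in\Pi^H$. Return the $\pi$ that maximizes $V_1(s_1)+\hat E(\tau)$.

#### 3.2.1 Crude estimates and tasks

Let $\mathcal W\ni0$ be a $(1/n)$-net of the Euclidean ball of radius $2\sqrt d$, with $\ln|\mathcal W|\le d\ln(1+4n\sqrt d)$. Let $\Pi$ consist of the rules $s\mapsto\arg\max_a\langle\phi(s,a),w\rangle$ for $w\in\mathcal W$, with fixed tie-breaking. Let
$$\mathcal V=\{s\mapsto\mathrm{clip}_{[0,1]}\langle\phi(s,\pi(s)),w\rangle:\ \pi\in\Pi,\ w\in\mathcal W\}.$$
Appendix C derives the following proposition from published results.

**Proposition 3.2.**

(a) There is $\Gamma=\mathrm{poly}(d,H,\ln(n/\delta))\ge1$ with the following property. From at most $n$ episodes one can compute functions $c_{h,V}=\langle\phi,\hat w_{h,V}\rangle\in[0,1]$ with $\|\hat w_{h,V}\|_2\le\sqrt d$. With probability at least $1-\delta/6$, the residuals $e_{h,V}=P_hV-c_{h,V}$ satisfy
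$$\mathbb E_\pi e_{h,V}(z_h)^2\le\Gamma/n\qquad\text{for all }\pi,\ h\text{ and }V\in\mathcal V.\tag{2}$$

(b) Suppose we are given $N$ pairs $(\pi,f)$, where $\pi$ is deterministic and Markov and $f=(f_h)$ consists of known functions with values in $[-1,1]$. Then $\mathrm{poly}(d,H,\ln(N/\delta'),1/\zeta)$ fresh episodes suffice to estimate every $\mathbb E_\pi\sum_hf_h(z_h)$ within $\zeta$, with probability at least $1-\delta'$.

A **task** is a pair $\tau=(\pi,V)\in\Pi^H\times\mathcal V^H$, with $V_{H+1}=0$, such that
$$V_h(s)\ge c_{h,V_{h+1}}(s,\pi_h(s))-1/n\qquad\text{for all }h,s.\tag{3}$$
Let $\mathcal T$ be the set of tasks.

The task *attached* to $\pi\in\Pi^H$ and a reward with parameters $\eta_h$ is built backwards in $h$. Round $\eta_h+\hat w_{h,V_{h+1}}$ to a nearest $w\in\mathcal W$, and set $V_h(s)=\mathrm{clip}_{[0,1]}\langle\phi(s,\pi_h(s)),w\rangle$. Condition (3) holds because rewards are nonnegative.

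The parameters of the algorithm are
$$L=\sqrt H,\qquad U=\frac1{2(1+L)},\qquad \iota=\ln\frac{24dHn|\mathcal W|^3}{\delta},\qquad R=H\Gamma,$$
$$B=\lceil384dH^{5/2}\Gamma\rceil,\qquad F_{\max}=5BH^2,\qquad T=\lceil F_{\max}^2H\iota\rceil,\qquad M=2\lfloor n/(2B)\rfloor.$$

#### 3.2.2 Next-state weights

A **batch** from a distribution $\xi$ on $\mathcal T$ consists of $B$ independent episodes. Episode $j$ draws $(\pi^j,V^j)\sim\xi$ and runs $\pi^j$. The following procedure estimates the residual $e_{h,V}(z)$ from one batch.

> **Algorithm 2: Estimate$(\text{batch},h,V,z)$**
>
> 1. For $j\in[B]$, let $(z^j,x^j)$ be the transition at step $h$ of episode $j$, and let $v^j=V^j_{h+1}$. Put $z^0=z$ and $v^0=V$.
> 2. For $j=0,\dots,B$, let $\phi_j=\phi(z^j)$ and $g_j(x)=(v^j(x)-c_{h,v^j}(z^j))^2$. Compute the weights $u_j$ of (1), and put $u=u_0$.
> 3. If $u>U$, return $(u,X,Y)=(u,0,0)$.
> 4. For each state $x$, define
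> $$w_j(x)=\frac{1+Lg_j(x)}{u_j},\qquad\Lambda_x=\sum_{j=0}^Bw_j(x)\phi_j\phi_j^\top,$$
> $$A_{ij}(x)=w_j(x)\,\phi_i^\top\Lambda_x^\dagger\phi_j,\qquad\alpha_j(x)=\frac{A_{0j}(x)}{1-A_{00}(x)}.$$
> 5. Return $u$ together with
> $$X=\sum_{j=1}^B\alpha_j(x^j)\big(V(x^j)-c_{h,V}(z)\big),\qquad Y=\frac1u\sum_{j=1}^B\alpha_j(x^j)^2g_0(x^j).$$

This is a separate regression for each next state $x$. Sample $j$ receives extra weight at the states where its own value function is far from its mean. By the law of total variance, $g_j(x^j)$ has mean $O(1/H)$ at a typical step. An extra weight of $\sqrt H g_j$ therefore changes the second moment of the weights by only a constant factor.

**Cost of a batch.** Define
$$G_{h,V}(z)=\frac Bd\,u+LY,\qquad F(\pi,V)=\mathbb E_\pi\sum_hG_{h,V_{h+1}}(z_h).$$
The expectation is over a fresh trajectory, with the batch held fixed.

**Pooling.** For a query $(h,V,z)$, let $\bar u$ be the average of $u$ over the $M$ batches. If $\bar u>U/2$, set $\hat e_{h,V}(z)=0$. Otherwise, let $\bar X$ be the average of $X$ over the $M/2$ batches with the smallest $u$, breaking ties by index, and set
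$$\hat e_{h,V}(z)=\mathrm{clip}_{[-R/\sqrt n,\,R/\sqrt n]}\bar X.$$

## 4 Theoretical results

**Theorem 1 (Main theorem).** Let Assumptions 1 and 2 hold, and let $\varepsilon,\delta\in(0,1/2]$. For a suitable $n$, Algorithm 1 is $(\varepsilon,\delta)$-reward-free for $\mathcal R_{\rm tot}$, and the number of episodes it uses is at most
$$O\Big(\frac{d^2H^{3/2}}{\varepsilon^2}\ln\frac{dH}{\varepsilon\delta}\Big)+\mathrm{poly}\Big(d,H,\ln\frac1\delta\Big).$$

*Proof sketch.* The full proof is in Appendices A and B.

- **Step 1: The cost of an average task.** The estimate $X$ is unbiased (Lemma 1). The surprise bound and exchangeability show that a batch from $\xi$ has expected cost $O(H)$ on a task drawn from $\xi$ (Lemma 3).
- **Step 2: The cost of every task.** Exponential weights turn this into a mixture of batches with cost $O(H)$ on every task (Lemma 4).
- **Step 3: From cost to error.** Cost $O(H)$ gives total residual error $O(H\sqrt{\iota d/(nL)})$ (Lemma 5). The union bound is taken one step at a time, so $\iota=\widetilde O(d)$.

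The rate cannot be improved.

**Theorem 2 (Lower bound).** There are universal constants $c,C>0$ such that the following holds for $H\ge C$, $d\ge CH^4$ and $\varepsilon\le c$. Any algorithm that is $(\varepsilon,1/4)$-reward-free for $\mathcal R_{\rm tot}$ on all $d$-dimensional linear MDPs needs at least $c\,d^2H^{3/2}/\varepsilon^2$ episodes.

The proof is in Appendix D. In the hard instance, $\sqrt H$ types of action share the same unknown parameters, and there are $\sqrt H$ regions of next states. Each type enters its own region with probability about $1/H$ and every other region with probability about $1/\sqrt H$. A perturbation of a region is easiest to measure with the type that rarely enters it. Each reward concerns one region, and the explorer does not know which.

**Remark 1.** For a known reward in $\mathcal R_{\rm tot}$, Agarwal et al. (2023) obtain regret $\widetilde O(d\sqrt{HK}+\mathrm{poly}(d,H))$ over $K$ episodes. Hence $\widetilde O(d^2H/\varepsilon^2)$ episodes suffice for small $\varepsilon$, and Theorem 2 separates the two problems.

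## 5 Per-step bounded rewards

We now turn to the normalization of Wagenmaker et al. (2022) and Hu et al. (2023).

**Theorem 3.**

(a) For $\varepsilon,\delta\in(0,1/2]$, there is an $(\varepsilon,\delta)$-reward-free algorithm for $\mathcal R_{\rm step}$ that uses $\widetilde O(d^2H^{7/2}/\varepsilon^2)+\mathrm{poly}(d,H,\ln(1/\delta))$ episodes.

(b) There are universal constants $c,C>0$ such that, for $H\ge C$, $d\ge CH$ and $\varepsilon\le cH$, any $(\varepsilon,1/4)$-reward-free algorithm for $\mathcal R_{\rm step}$ needs at least $c\,d^2H^{13/4}/\varepsilon^2$ episodes. This holds even if it only has to handle a known list of at most $\sqrt H$ rewards.

Part (a) is Theorem 1 applied to $r/H$ with accuracy $\varepsilon/H$. Part (b) needs a separate construction, because the instance for Theorem 2 pays a constant fraction of the total reward in one step. Its proof is in Appendix E.

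## 6 Conclusion

With total reward at most one, reward-free RL in high-dimensional linear MDPs takes $\widetilde\Theta(d^2H^{3/2}/\varepsilon^2)$ episodes for small $\varepsilon$. It is polynomially harder than reward-aware RL under both usual normalizations. The exact exponent for per-step rewards remains open within $[13/4,7/2]$. We also leave open the rate for $d\ll H^4$, and whether Theorem 1 can be achieved in polynomial time.

## Appendix A. Analysis of the estimator

In Appendices A and B we condition on step 1 of Algorithm 1 and assume (2). We also take $n$ larger than a sufficiently large $\mathrm{poly}(d,H,\ln(1/\delta))$. The quantities $\Gamma,R,B,T,\iota$ and the number of episodes in steps 2 and 4 are all at most $\mathrm{poly}(d,H,\ln(n/\delta))$. We may therefore assume that those two steps use at most $n$ episodes, and that
$$M\ge T,\qquad MB\ge\frac n2,\qquad 4R\le\sqrt n,\qquad\frac{3H\iota}M+\frac{5H^3\Gamma}n\le\frac1{\sqrt n}.\tag{4}$$

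The *step-$h$ design* of a batch is the list of its tasks and of its state-action pairs at step $h$.

**Lemma 1 (Unbiasedness).** Suppose $u\le U$ in Algorithm 2. Then $|\alpha_j(x)|\le1$ for all $j\in[B]$ and all $x$, and $X$ has conditional mean $e_{h,V}(z)$ given the step-$h$ design. In all cases, $0\le G_{h,V}\le5BH$ and $0\le F\le F_{\max}$.

*Proof.* The matrices $\Lambda_x\succeq\Lambda$ have the same range. So (1) gives the surprise bound in the form
$$\phi_j^\top\Lambda_x^\dagger\phi_j\le u_j^2\qquad\text{for all }j,x.\tag{5}$$
Since $g_j\le1$, it follows that $|A_{0j}(x)|\le w_j(x)u_0u_j\le(1+L)u\le1/2$. Hence $|\alpha_j(x)|\le2(1+L)u\le1$. This gives $LY\le4L(1+L)^2Bu\le4BH$. Together with $u\le1$, it proves the bounds on $G$ and $F$.

Next, $\sum_{j\ge0}A_{0j}(x)\phi_j=\Lambda_x\Lambda_x^\dagger\phi_0=\phi_0$, so $\sum_{j\ge1}\alpha_j(x)\phi_j=\phi_0$ for every $x$. Given the design, the functions $\alpha_j$ are fixed and $x^j$ has law $\langle\phi_j,\mu_h\rangle$. The conditional mean of $X$ is therefore
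$$\int\big(V(x)-c_{h,V}(z)\big)\Big\langle\sum_{j\ge1}\alpha_j(x)\phi_j,\ \mu_h(dx)\Big\rangle=P_hV(z)-c_{h,V}(z).\qquad\square$$

For a task $(\pi,V)$, abbreviate $v_h=V_h(s_h)$, $c_h=c_{h,V_{h+1}}(z_h)$ and $e_h=e_{h,V_{h+1}}(z_h)$.

**Lemma 2 (Total variance).** Every task satisfies $\sum_h\mathbb E_\pi(v_{h+1}-c_h)^2\le4$.

*Proof.* Since $\mathbb E_\pi[v_{h+1}\mid z_h]=c_h+e_h$ and $v_{H+1}=0$,
$$\sum_h\mathbb E_\pi(v_{h+1}-c_h)^2=\sum_h\mathbb E_\pi[v_{h+1}^2-c_h^2-2c_he_h]\le\sum_h\mathbb E_\pi[v_h^2-c_h^2+2|e_h|].$$
By (3), $v_h^2-c_h^2\le2(v_h-c_h+1/n)$. Also $\sum_h\mathbb E_\pi(v_h-c_h)=v_1+\sum_h\mathbb E_\pi e_h$. By (2) and (4), the total is at most $2+2H/n+4H\sqrt{\Gamma/n}\le4$. $\square$

**Lemma 3 (Average cost).** For every distribution $\xi$ on $\mathcal T$, a batch from $\xi$ satisfies $\mathbb E\sum_\tau\xi(\tau)F(\tau)\le41H$.

*Proof.* Draw one more episode from $\xi$, give it index $0$, and let it supply the query at each step. The quantity to bound is $\mathbb E\sum_h(Bu/d+LY)$.

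Fix $h$. The $B+1$ episodes are exchangeable, and $u_i,w_i,A_{ij}$ are defined symmetrically in them. In particular, $\mathbb Eu\le d/(B+1)$.

When $u\le U$ we have $|\alpha_j|\le2|A_{0j}|$, and otherwise $Y=0$. Also $g_0/u_0\le w_0/L$. Therefore
$$\mathbb EY\le\frac4L\,\mathbb E\sum_{j=0}^Bw_0(x^j)A_{0j}(x^j)^2=\frac4{L(B+1)}\,\mathbb E\sum_{j=0}^B\sum_{i=0}^Bw_i(x^j)A_{ij}(x^j)^2.$$
For every $x$, the definition of $\Lambda_x$ and the surprise bound (5) give
$$\sum_iw_i(x)A_{ij}(x)^2=w_j(x)^2\,\phi_j^\top\Lambda_x^\dagger\phi_j\le(1+Lg_j(x))^2.$$
Hence
$$L\,\mathbb EY\le4\,\mathbb E(1+Lg_1(x^1))^2\le8+8H\,\mathbb Eg_1(x^1).$$
The last term evaluates a task's value function on that task's own transition. By Lemma 2, the sum of $\mathbb Eg_1(x^1)$ over $h$ is at most $4$. The total is at most $H+8H+32H$. $\square$

## Appendix B. Analysis of the main algorithm

For a query $(h,V,z)$ and a batch, let $Y^\circ$ be the conditional mean of $Y$ given the step-$h$ design. Let $\bar Y$ be the average of $Y^\circ$ over the $M$ batches of step 3, and put $\bar G_{h,V}(z)=B\bar u/d+L\bar Y$.

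**Lemma 4 (Uniform cost).** With probability at least $1-\delta/2$, every task satisfies $\mathbb E_\pi\sum_h\bar G_{h,V_{h+1}}(z_h)\le48H$.

*Proof.* Run each evaluation in step 2 with failure probability $\delta/(6T)$. Since $|\mathcal T|\le|\mathcal W|^{3H}$, we have $(|\mathcal T|+1)e^{-H\iota}\le\delta/6$.

Exponential weights with rate $\eta$ and gains in $[0,F_{\max}]$ has regret at most $\eta^{-1}\ln|\mathcal T|+\eta TF_{\max}^2/8$ (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2). For our parameters this is at most $2T$. If all evaluations succeed, then for every $\tau$,
$$\frac1T\sum_tF_t(\tau)\le\frac1T\sum_t\langle\xi_t,F_t\rangle+4.$$

Let $\bar F(\tau)=T^{-1}\sum_t\mathbb E[F_t(\tau)\mid\xi_t]$. Apply the Azuma–Hoeffding inequality to each sequence $F_t(\tau)$ and to the sequence $\langle\xi_t,F_t\rangle$. A one-sided deviation of $1$ in an average has probability at most $e^{-2T/F_{\max}^2}\le e^{-H\iota}$. By Lemma 3, outside a further event of probability $\delta/6$, we get $\bar F(\tau)\le41H+6$ for all $\tau$.

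Given step 2, the quantity in the lemma is an average of $M\ge T$ independent variables in $[0,F_{\max}]$, each with mean $\bar F(\tau)$. By Hoeffding's inequality it is at most $\bar F(\tau)+1\le48H$ for all $\tau$, except with probability $\delta/6$. $\square$

**Lemma 5 (Residual error).** With probability at least $1-2\delta/3$, every task satisfies
$$\mathbb E_\pi\sum_h|\hat e_{h,V_{h+1}}(z_h)-e_h|\le139\sqrt{\iota dH^{3/2}/n}.$$

*Proof.* Fix a query $(h,V,z)$. Condition on step 2 and on the step-$h$ designs of the $M$ batches. These determine $\bar u$, $\bar Y$ and the selected batches, and the next states remain independent.

Suppose $\bar u\le U/2$. Every selected batch then has $u\le2\bar u\le U$. By Lemma 1, $(M/2)\bar X$ has mean $(M/2)e_{h,V}(z)$ and is a sum of independent terms in $[-1,1]$. Their second moments add up to at most $2M\bar u\bar Y$. By Bernstein's inequality, with probability at least $1-2e^{-\iota}$,
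$$|\bar X-e_{h,V}(z)|\le4\sqrt{\frac{\iota\bar u\bar Y}M}+\frac{3\iota}M\le2\bar G_{h,V}(z)\sqrt{\frac{\iota d}{MBL}}+\frac{3\iota}M.\tag{6}$$
Call the query *bad* if $\bar u\le U/2$ and (6) fails.

We next show that bad queries are rare under every task. There are at most $d$ pairs whose features express every $\phi(z)$ with coefficients in $[-2,2]$. They form an approximate barycentric spanner (Awerbuch and Kleinberg, 2008), obtained by nearly maximizing a determinant. Let $\nu_h$ be the average of their transition laws at step $h-1$, and let $\nu_1=\delta_{s_1}$. Under every policy, the law of $s_h$ is at most $2d\,\nu_h$.

By Fubini's theorem,
$$\mathbb E\sum_h\sum_{\pi'\in\Pi}\sum_{V\in\mathcal V}\nu_h\{s:(h,V,(s,\pi'(s)))\text{ is bad}\}\le2H|\mathcal W|^3e^{-\iota}=\frac\delta{12dn}.$$
So with probability at least $1-\delta/6$, every task meets a bad query at any given step with probability at most $1/n$. Assume this event and that of Lemma 4.

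Clipping increases the error by at most $(|e|-R/\sqrt n)_+\le\sqrt n\,e^2/R$. Every query therefore satisfies
$$|\hat e-e|\le2\bar G\sqrt{\frac{\iota d}{MBL}}+\Big(\frac{3\iota}M+2\cdot\mathbf 1\{\text{bad}\}\Big)+\frac{\sqrt n\,e^2}R+|e|\,\mathbf 1\{\bar u>U/2\}.$$
Take expectations along a task and sum over $h$. The first term contributes at most $136\sqrt{\iota dH^{3/2}/n}$, by Lemma 4 and (4). The second and third contribute at most $1/\sqrt n$ each, by (4) and (2).

For the fourth term, Markov's inequality and Lemma 4 give
$$\sum_h\mathbb P_\pi(\bar u>U/2)\le\frac2U\cdot\frac{48dH}B\le\frac1{H\Gamma}.$$
By Cauchy–Schwarz and (2), it also contributes at most $1/\sqrt n$. $\square$

**Lemma 6 (Value decomposition).** Let $r\in\mathcal R_{\rm tot}$ and $\pi\in\Pi^H$, and let $(\pi,V)$ be the task attached to $(\pi,r/2)$. Then
$$\Big|J(\pi,r/2)-V_1(s_1)-\sum_h\mathbb E_\pi e_h\Big|\le\frac1{\sqrt n}.$$

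*Proof.* Put $q_h=r_h(z_h)/2+c_h$, so that $|v_h-\min(q_h,1)|\le1/n$. Telescoping gives
$$J(\pi,r/2)-V_1(s_1)=\sum_h\mathbb E_\pi[e_h+q_h-v_h].$$

Let $y_h\le1/2$ be the value of $\pi$ at $s_h$ under $r/2$. Then $q_h-y_h=\mathbb E_\pi[v_{h+1}-y_{h+1}\mid z_h]-e_h$ and $|v_h-y_h|\le|q_h-y_h|+1/n$. Backward induction with (2) gives $\|q_h-y_h\|_{L_2(\pi)}\le2H\sqrt{\Gamma/n}$.

Since $y_h\le1/2$, we have $(q_h-1)_+\le(q_h-y_h)^2$. Hence $\sum_h\mathbb E_\pi|q_h-v_h|\le5H^3\Gamma/n\le1/\sqrt n$. $\square$

**Proof of Theorem 1.** Run step 4 on the functions $\sqrt n\,\hat e/R\in[-1,1]$, with accuracy $1/R$ and failure probability $\delta/6$. With probability at least $1-\delta$, this step succeeds, (2) holds and the conclusion of Lemma 5 holds. By Lemma 6, for all $r\in\mathcal R_{\rm tot}$ and $\pi\in\Pi^H$,
$$|V_1(s_1)+\hat E(\tau)-J(\pi,r/2)|\le141\sqrt{\iota dH^{3/2}/n}.$$

Each $Q_h^*$ is linear with a parameter of norm at most $2\sqrt d$, so $\Pi^H$ contains a $(2H/n)$-optimal policy. The returned policy is therefore $O(\sqrt{\iota dH^{3/2}/n})$-optimal. The algorithm uses at most $3n$ episodes, and $\iota=O(d\ln(dn)+\ln(H/\delta))$. Taking $n$ of the order stated in the theorem completes the proof. $\square$

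## Appendix C. Proof of Proposition 3.2

We use two published results.

**Exploration** (the guarantee for CoverTraj in Wagenmaker et al., 2022). Fix a step $h$, an integer $m$ and tolerances $\gamma_1,\dots,\gamma_m\in(0,1]$. Under Assumption 1, there is a procedure that uses at most
$$\mathrm{poly}\Big(d,H,m,\ln\frac1{\delta\min_i\gamma_i}\Big)\sum_{i=1}^m\frac{2^i}{\gamma_i^2}$$
episodes and returns sets $\mathcal X_1,\dots,\mathcal X_m$ of features. Let $\Sigma_h=I+\sum\phi(z_h)\phi(z_h)^\top$, summed over its episodes. With probability at least $1-\delta$:

- $\phi^\top\Sigma_h^{-1}\phi\le\gamma_i^2$ for all $\phi\in\mathcal X_i$;
- every policy has $\mathbb P_\pi(\phi(z_h)\in\mathcal X_i)\le2^{1-i}$ and $\mathbb P_\pi(\phi(z_h)\notin\bigcup_i\mathcal X_i)\le2^{-m}$.

**Ridge regression** (Abbasi-Yadkori et al., 2011, Theorem 2). Fix $V$ with $|V|\le1$, and let $w_V=\int V\,d\mu_h$. Given at most $n$ adaptively collected episodes, let $\tilde w_V=\Sigma_h^{-1}\sum\phi(z_h)V(s_{h+1})$. With probability at least $1-\delta'$,
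$$\|\tilde w_V-w_V\|_{\Sigma_h}\le\sqrt d+\sqrt{d\ln(1+n)+2\ln(1/\delta')}.\tag{7}$$

Run the exploration procedure for each $h$ with $\gamma_i^2=2^{i-m}$, taking $m$ as large as the budget $n$ allows. Since $\Sigma_h\succeq I$,
$$\sup_\pi\mathbb E_\pi\|\phi(z_h)\|^2_{\Sigma_h^{-1}}\le(2m+1)2^{-m}\le\mathrm{poly}(d,H,\ln(n/\delta))/n.\tag{8}$$

*Part (a).* Project $\tilde w_V$ in the $\Sigma_h$-norm onto the closed convex set
$$\{w:\|w\|_2\le\sqrt d,\ \ 0\le\langle\phi(z),w\rangle\le1\text{ for all }z\}.$$
This set contains $w_V$, so (7) is preserved. A union bound over $h$ and $V\in\mathcal V$, followed by Cauchy–Schwarz and (8), gives (2).

*Part (b).* Explore afresh with budget $n'$. For each $(\pi,f)$, set $\hat V_{H+1}=0$ and
$$\hat V_h(s)=\mathrm{clip}_{[-H,H]}\big(f_h(z)+\langle\phi(z),w\rangle\big),\qquad z=(s,\pi_h(s)).$$
Here $w$ is $\tilde w_{\hat V_{h+1}}$ rounded to a $(1/n')$-net of the ball of radius $Hn'$.

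All functions that can arise belong to a class fixed in advance, of log-cardinality $O(\ln N+d\ln(2Hn'))$. Apply (7) to this class, scaled by $1/H$. Together with (8), it shows that the $L_1(\pi)$ error of $\hat V_h$ exceeds that of $\hat V_{h+1}$ by at most $\mathrm{poly}(d,H,\ln(Nn'/\delta'))/\sqrt{n'}$. Summing over $h$ and solving for $n'$ proves the claim. $\square$

## Appendix D. Proof of Theorem 2

Notation in Appendices D and E is independent of the parameters of Algorithm 1. Action sets may depend on the state, since a missing action can be made a copy of an available one.

### D.1 A reduction to estimation

Consider MDPs with common features, indexed by $\theta\in\{\pm1\}^N$. Let $\theta^{(i)}$ be $\theta$ with coordinate $i$ flipped, and let $\mathrm{Ham}$ denote Hamming distance.

For a fixed reward, the *gap* of an action is $V_h^*(s)-Q_h^*(s,a)$. Let $Z_\theta$ be the sum of the gaps along a trajectory, computed in MDP $\theta$. Then $\mathbb E_\theta^\pi Z_\theta$ is the suboptimality of $\pi$ in that MDP.

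**Lemma 7.** Suppose that the one-episode laws $\mathbb P_\theta^\pi$ satisfy the following conditions.

1. $\sum_i\mathrm{KL}(\mathbb P_\theta^\pi\,\|\,\mathbb P_{\theta^{(i)}}^\pi)\le\kappa$ for all $\theta,\pi$.
2. $\mathrm{TV}(\mathbb P_\theta^\pi,\mathbb P_{\theta'}^\pi)\le1/4$ for all $\theta,\theta',\pi$.
3. Whenever $\mathrm{Ham}(\theta,\theta')\ge N/4$, there is a reward, lying in the class for every MDP of the family, such that $\mathbb P_\theta^\pi(Z_\theta+Z_{\theta'}\ge18\varepsilon)\ge1/2$ for all $\pi$.

Then any $(\varepsilon,1/4)$-reward-free algorithm needs $K\ge N/(32\kappa)$ episodes.

*Proof.* For $\theta,\theta'$ and the reward in condition 3, conditions 2 and 3 give
$$\mathbb P_\theta^\pi(Z_\theta\ge9\varepsilon)+\mathbb P_{\theta'}^\pi(Z_{\theta'}\ge9\varepsilon)\ge1/4.$$
The two suboptimalities thus add up to more than $2\varepsilon$, and no policy is $\varepsilon$-optimal in both MDPs.

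Let $\hat\theta$ be a parameter under which the algorithm's output is $\varepsilon$-optimal for all these finitely many rewards, or an arbitrary parameter if there is none. With probability at least $3/4$, $\mathrm{Ham}(\hat\theta,\theta)<N/4$. Hence $\mathbb E\,\mathrm{Ham}(\hat\theta,\theta)\le7N/16$.

For uniform $\theta$, Assouad's lemma, Pinsker's inequality and the chain rule give
$$\mathbb E\,\mathrm{Ham}(\hat\theta,\theta)\ge\frac N2\Big(1-\sqrt{\frac{K\kappa}{2N}}\Big).$$
Comparing the two bounds proves the claim. $\square$

### D.2 The construction

Set
$$T=H-2,\qquad m=\lfloor\sqrt T\rfloor,\qquad\lambda=\frac1{16T},\qquad\Delta=\frac{600\varepsilon}T,$$
and assume $T\Delta\le1/40$. Let $\mathcal P=\mathbb Z_{Tm}\times\mathbb Z_{Tm^2}$, $k=\lfloor d/(30|\mathcal P|)\rfloor$ and $D=\lfloor d/30\rfloor$. Note that $m|\mathcal P|\le H^4$.

**Unique paths.** For a direction $c\in[m]$, let $v_c=(c,c^2)\in\mathcal P$. If $t\le T$ and $v_{c_1}+\dots+v_{c_t}=tv_c$, then every $c_i$ equals $c$. Indeed, the moduli are large enough that both coordinates agree as integers, which gives $\sum_i(c_i-c)^2=0$.

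**Transitions.** The states are $s_1$, an absorbing state $\bot$, and the tuples $(p,j,l,b)\in\mathcal P\times[m]\times[D]\times\{\pm1\}$.

At $s_1$ the agent picks $p\in\mathcal P$ and goes to $(p,1,1,1)$. At $(p,j,l,b)$ it may *stop* or *claim*, both of which lead to $\bot$. It may instead make a *move* $(c,i,\sigma)\in[m]\times[k]\times\{\pm1\}$.

For $t\in[T]$, a move at step $t+1$ leads to $(p',j',l',b')$, where $p'=p+v_c$, with probability
$$\frac{\rho_c(j')+\sigma b'\Delta\,\theta_{t,p',i,j',l'}}{2D},\qquad\rho_c(j')=\begin{cases}\lambda&j'=c,\\(1-\lambda)/(m-1)&j'\ne c.\end{cases}$$
At steps $1$ and $H$, use the same formula with $\Delta=0$. The number of signs in $\theta$ is $N=T|\mathcal P|kmD=\Omega(d^2H^{3/2})$.

**Features.** Using distinct standard basis vectors, give a move the feature
$$(\mathbf e_{{\rm dir},p',c}+\sigma\mathbf e_{{\rm sign},p',i}+\mathbf e_{{\rm arm},p',i})/\sqrt3,$$
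and give a claim the feature $(\mathbf e_{{\rm place},p,j}+\mathbf e_{{\rm label},l,b})/\sqrt3$. Each starting action, the stop action and $\bot$ have their own basis vector.

The transitions are linear in these features. The *dir* coordinates carry the $\rho$ term, the *sign* coordinates carry the $\Delta$ term, and the *place* coordinates lead to $\bot$. The *arm* and *label* coordinates carry the zero measure. At most $d/3$ coordinates are used, and each has a measure of total variation at most $\sqrt3$. Assumption 1 therefore holds.

**Conditions 1 and 2.** We have $\Delta\le\rho_c(j)/2$ and $\sum_j1/\rho_c(j)\le18T$. Bounding KL by $\chi^2$, one move contributes at most $8\Delta^2\sum_j1/\rho_c(j)$. This bound applies both to the divergence between any two parameters and to the sum over single flips. So we may take $\kappa=144T^2\Delta^2=O(\varepsilon^2)$, and Pinsker's inequality gives condition 2.

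**Condition 3.** A *track* is a triple $(p_0,c,i)$, with positions $p_t=p_0+tv_c$. It owns the $TD$ coordinates $(t,p_t,i,c,l)$, and the tracks partition the coordinates. If $\mathrm{Ham}(\theta,\theta')\ge N/4$, then some track contains at least $TD/4$ disagreements. Fix such a track, and define
$$E_t=\{(l,\theta_{t,p_t,i,c,l}):\ \theta_{t,p_t,i,c,l}\ne\theta'_{t,p_t,i,c,l}\},\qquad f_t=\frac{|E_t|}{2D}\le\frac12.$$
Then $\sum_tf_t\ge T/8$. The nonzero rewards are as follows, for $t\in[T]$:

- $3/8$ for picking $p_0$ at step $1$;
- $\lambda$ for a move at step $t+1$ that arrives at $p_t$ and uses arm $i$;
- $1/4$ for stopping;
- $\frac14\mathbf 1\{(p,j)=(p_t,c)\}+\frac14\mathbf 1\{(l,b)\in E_t\}$ for claiming at step $t+2$.

These rewards satisfy Assumption 2, and every trajectory earns at most $3/8+1/16+1/2<1$.

Call a state *winning* if claiming there pays $1/2$. An agent that starts at $p_0$ and uses a direction other than $c$ never returns to the track, by the unique-path property. Its optimal value from then on is $1/4$.

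On the track, the $t$-th move $(c,i,\sigma)$ reaches a winning state with probability $f_t(\lambda+\sigma\Delta)$ under $\theta$ and $f_t(\lambda-\sigma\Delta)$ under $\theta'$. Any other arm does so with probability at most $f_t(\lambda+\Delta)$. Define
$$W_T=\tfrac14,\qquad W_{t-1}=\lambda+W_t+f_t(\lambda+\Delta)(\tfrac12-W_t).$$
Then $\frac14+(T-t)\lambda\le W_t\le\frac38$. By backward induction, in both MDPs, the optimal value at position $p_t$ and step $t+2$ is $1/2$ at a winning state and $W_t$ otherwise.

At a non-winning state on the track, just before move $t$, the gaps are therefore as follows.

- For a move $(c,i,\sigma)$, the gaps under $\theta$ and $\theta'$ add up to $2f_t\Delta(\frac12-W_t)\ge f_t\Delta/4$.
- A move in direction $c$ with another arm has gap at least $\lambda$.
- Any other action has gap at least $(T-t+1)\lambda$.

A wrong start has gap at least $\frac38+W_0-\frac9{16}\ge\frac18$. So unless the trajectory starts at $p_0$ and reaches a winning state,
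$$Z_\theta+Z_{\theta'}\ge\frac\Delta4\sum_tf_t\ge\frac{T\Delta}{32}\ge18\varepsilon.$$
The excluded event has probability at most $T(\lambda+\Delta)/2<1/2$. Condition 3 holds, and Lemma 7 gives $K=\Omega(d^2H^{3/2}/\varepsilon^2)$. $\square$

## Appendix E. Proof of Theorem 3(b)

Choose a prime $q$ with $\frac12(H/8)^{1/4}\le q\le(H/8)^{1/4}$. For large $H$ we have $q\ge11$. Set
$$T=q^2,\qquad R=\lfloor H/2\rfloor,\qquad k=\lfloor d/4\rfloor,\qquad\Delta=\frac{300\varepsilon}{RT},$$
and assume $T\Delta\le1/40$.

Consider the $q^2$ points and the $q^2$ non-vertical lines of $\mathbb F_q^2$. Each line has $q$ points, each point lies on $q$ lines, and two lines share at most one point. Number the points $1,\dots,q^2$.

**Transitions.** The *resting* states are the initial state $o$ and the pairs $(j,b)$, where $j$ is a line and $b\in\{\pm1\}$. From a resting state the agent may *exit* at any step to an absorbing copy of that state.

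An episode begins with $T$ rounds, each with steps numbered $0,\dots,q^2+1$. The rounds occupy at most $3H/8$ steps. Round $t$ proceeds as follows.

1. At step $0$, a resting agent that does not exit picks a line $\ell$. It moves to a waiting state $(\ell,x)$, where $x$ is a uniformly random point of $\ell$.
2. At step $x$, it moves to an *active* state $\ell^\bullet$.
3. At step $x+1$, it picks $a\in\{\pm1\}^k$. For each line $j\ni x$ and each $b$, it moves to $(j,b)$ with probability
$$\frac12\Big(\rho_\ell(j)+\frac{b\Delta\langle a,\theta_{t,x,j}\rangle}k\Big),\qquad\rho_\ell(j)=\begin{cases}1/(2q^2)&j=\ell,\\1/(8q)&j\ne\ell,\end{cases}$$
where $\theta_{t,x,j}\in\{\pm1\}^k$. The remaining probability goes to $o$.

The formula in item 3 defines the transition at that step for every active state, reachable or not. At steps where no formula applies, active states move to $o$. All other unspecified transitions leave the state unchanged. The number of signs in $\theta$ is $N=q^5k$.

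**Features.** Give $(\ell^\bullet,a)$ the feature $(\mathbf e_\ell\oplus a/\sqrt k)/\sqrt2$, and give every other state-action pair its own basis vector. Since the step determines $(t,x)$, the transitions are linear. At most $H+k\le d/2$ coordinates are used, each with a measure of total variation at most $\sqrt2$. Assumption 1 therefore holds.

**Conditions 1 and 2.** We have $\Delta\le\rho_\ell(j)/2$ and $\sum_{j\ni x}1/\rho_\ell(j)\le10T$. Changing $\theta$ arbitrarily changes each probability by at most $\Delta$. The KL divergence of one episode is then at most $80T^2\Delta^2$, which gives condition 2. A single flip changes two probabilities by $\Delta/k$ each. So we may take
$$\kappa=80T^2\Delta^2/k=O\big(\varepsilon^2/(H^2d)\big).$$

**Condition 3.** For each line $\tau$, consider the reward that pays $1$ in each of the last $R$ steps at the absorbing copy of the *goal* $(\tau,+1)$. These $q^2\le\sqrt H$ rewards lie in $\mathcal R_{\rm step}$.

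Suppose $\mathrm{Ham}(\theta,\theta')\ge N/4$. Choose $\tau$ such that
$$f_{t,x}=\mathrm{Ham}(\theta_{t,x,\tau},\theta'_{t,x,\tau})/k$$
has average at least $1/4$ over $t\in[T]$ and $x\in\tau$.

Let $p^*=1/(4q^2)+\Delta/2$. Then $Tp^*\le1/3$ and $(1-p^*)^T\ge1/2$. On line $\tau$ at point $x$, action $a$ reaches the goal with probability $p^*-\Delta\,\mathrm{Ham}(a,\theta_{t,x,\tau})/k$. Any other line meets $\tau$ at most once, so choosing it reaches the goal with probability at most
$$\frac1{2q}\Big(\frac1{8q}+\Delta\Big)\le p^*-\Delta.$$

Under every parameter, the optimal value of a non-goal resting state with $t'$ rounds left is therefore $R(1-(1-p^*)^{t'})$. Before the goal is reached, the gaps are as follows.

- Choosing a line other than $\tau$ has gap at least $\Delta R/2$.
- On line $\tau$ at point $x$ in round $t$, the gaps of any action under $\theta$ and $\theta'$ add up to at least $f_{t,x}\Delta R/2$.
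- Exiting with $t'$ rounds left has gap at least $t'\Delta R/2$.

Draw independent uniform points $x_1,\dots,x_T$ of $\tau$ in advance, and use $x_t$ if line $\tau$ is chosen in round $t$. If the goal is never reached, then $Z_\theta+Z_{\theta'}\ge\frac{\Delta R}2\sum_tf_{t,x_t}$.

The goal is reached with probability at most $1/3$. By Hoeffding's inequality, $\sum_tf_{t,x_t}<T/8$ with probability at most $e^{-T/32}\le1/6$. So with probability at least $1/2$,
$$Z_\theta+Z_{\theta'}\ge\Delta RT/16\ge18\varepsilon.$$
Lemma 7 now gives
$$K\ge\frac N{32\kappa}=\Omega\Big(\frac{q^5d^2H^2}{\varepsilon^2}\Big)=\Omega\Big(\frac{d^2H^{13/4}}{\varepsilon^2}\Big).\qquad\square$$
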